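\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[round]{natbib}

\newcommand{\an}{\mathrm{an}}
\newcommand{\pts}{\mathrel{{\ast}\!\!\rightarrow}}
\newcommand{\stp}{\mathrel{\leftarrow\!\!{\ast}}}
\newcommand{\arc}{\leftrightarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{alg}{Algorithm}

\begin{document}

\noindent{\Large\bf Markov Equivalence of Maximal Ancestral Graphs to
Directed Acyclic Graphs: A Proof by Node Elimination}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf ABSTRACT}: \citet{sad11} showed that a maximal ancestral graph
has a Markov equivalent directed acyclic graph exactly when its undirected
part is chordal and it has no minimal collider path or cycle on four nodes.
We give an elementary proof. A single extremal choice identifies a node that
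can be placed last, and induction does the rest. The proof works directly
with $m$-separation and uses no criterion for Markov equivalence. We also
show that the condition given in the same paper for equivalence to a
regression chain graph is sufficient but not necessary.

\medskip
\noindent{\it Key words}: Directed acyclic graph, $m$-separation, Markov
equivalence, maximal ancestral graph, regression chain graph.

\section{Introduction}

\paragraph{Introduction and motivation.}
Maximal ancestral graphs (MAGs) describe the independencies that remain in a
directed acyclic graph (DAG) after marginalising and conditioning
\citep{ric02}. Sometimes these independencies are again those of a DAG on
the remaining nodes. Deciding when this happens is the principal case of what
\citet{sad11} calls representational Markov equivalence. It is settled by
Theorem 3 of that paper, which is Theorem \ref{thm:main} below.

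\paragraph{The idea of the proof.}
Let $B(v)$ consist of a node $v$, its parents, and its spouses. Among the
nodes with an arrowhead whose $B(v)$ is maximal under inclusion, take one
that has no child of the same kind. Under the conditions of the theorem, this
node has no child at all, and collider paths lead from it only to adjacent
nodes. It can therefore be deleted and put back as the last node of a DAG.

\paragraph{Some earlier results.}
The theorem was first known for undirected graphs \citep[see][]{lau96} and
for bidirected graphs \citep{pea94,drt08}. For regression graphs see
\citet{wer12}.

The proof of \citet{sad11} runs a six-step orientation algorithm, excludes
directed cycles by a case analysis, and deduces equivalence from the general
criterion of \citet{zha05}. Our proof needs neither the case analysis, since
the graph is acyclic by construction, nor the criterion. The original proof
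also takes for granted that longer minimal collider paths cannot occur once
those on four nodes are excluded. Lemma \ref{lem:apex}(b) supplies this step.

For graphs without lines there is a second route, through partial ancestral
graphs. \citet[Propositions 4.1 and 4.2]{eva23} deduces from the orientation
theory of \citet{zha06} that an equivalent DAG exists exactly when no arc is
shared by all equivalent MAGs, and traces such arcs to configurations on four
nodes. We do not use that theory either.

Two ideas are borrowed. Building a DAG by repeatedly removing a sink is the
method of \citet{dor92}. Ordering nodes by inclusion of neighbourhoods is the
method of \citet{drt08} for bidirected graphs, where $B(v)$ is the closed
neighbourhood of $v$. Our contribution is the choice of the sink in a general
MAG, and the short verification that it works.

\paragraph{Structure of the paper.}
Section 2 contains definitions and standard facts, with proofs for
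completeness. Section 3 shows when a node can be put back without affecting
Markov equivalence. Section 4.1 proves the theorem. Section 4.2, on which the
proof does not depend, deals with regression chain graphs. Section 5 is a
summary.

\section{Ancestral graphs and their independence interpretation}

\paragraph{Basic definitions.}
Graphs are finite and loopless, with at most one edge between two nodes. An
edge is a \emph{line} $i-j$, an \emph{arrow} $i\to j$, or an \emph{arc}
$i\arc j$. Adjacency is written $i\sim j$, and the adjacent pairs form the
\emph{skeleton}. If $i\to j$ then $i$ is a \emph{parent} of $j$ and $j$ is a
\emph{child} of $i$. If $i\to\cdots\to j$ then $i$ is an \emph{ancestor} of
$j$, and $\an(C)$ is the set of ancestors of nodes in $C$. We say that $i$
\emph{points at} $j$, and write $i\pts j$, if $i\to j$ or $i\arc j$. Put
\[
B(j)=\{j\}\cup\{i: i\pts j\}.
\]

A \emph{walk} may repeat nodes and edges, while a \emph{path} may not. An
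occurrence of an inner node on a walk is a \emph{collider} if the nodes before
and after it both point at it. On a \emph{collider path} or \emph{collider
walk} all inner nodes are colliders. Cutting out closed subwalks turns a
collider walk with distinct endpoints into a collider path. A
\emph{V-configuration} is a path on three nodes. It is \emph{unshielded} if
its endpoints are not adjacent.

A \emph{chord} of a path or cycle is an edge between two of its nodes that
are not consecutive. The lines of a graph $H$ form an undirected graph
$H[-]$, which is \emph{chordal} if each of its cycles on four or more nodes
has a chord. Every non-empty chordal graph has a \emph{simplicial} node, that
is, one whose neighbours are pairwise adjacent \citep{dir61}.

\paragraph{Ancestral graphs and $m$-separation.}
A graph is \emph{ancestral} if no node points at one of its own ancestors or
at an endpoint of a line. In such a graph
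\begin{equation}\label{eq:anc}
i\pts j\to k\ \text{ and }\ i\sim k\quad\Longrightarrow\quad i\pts k,
\end{equation}
since both $k\to i$ and $k-i$ are excluded.

A path between $i,j\notin C$ is \emph{$m$-connecting} given $C$ if its
colliders lie in $C\cup\an(C)$ and its other inner nodes lie outside $C$. If
there is no such path then $C$ \emph{separates} $i$ and $j$. A \emph{MAG} is
an ancestral graph in which every two non-adjacent nodes are separated by
some set. A \emph{DAG} is an ancestral graph with arrows only. Every DAG is a
MAG.

Call a walk \emph{open} given $C$ if each occurrence of an inner node is a
collider exactly when that node is in $C$. The following facts are standard;
compare \citet{kos02} and \citet{ric02}.

\begin{lemma}\label{lem:std}
\begin{enumerate}
\item[(a)] In an ancestral graph, distinct nodes $i,j\notin C$ are joined by
an $m$-connecting path given $C$ if and only if they are joined by an open
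walk given $C$.
\item[(b)] An induced subgraph of a MAG is a MAG.
\item[(c)] In a MAG, let $\pi$ be a collider path between $i$ and $j$ on at
least three nodes. If each inner node is a parent of $i$ or of $j$, then
$i\arc j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An $m$-connecting path becomes an open walk if, at each collider outside
$C$, we go along a shortest directed path to $C$ and back. Conversely, take a
shortest walk between $i$ and $j$ with colliders in $C\cup\an(C)$ and
non-colliders outside $C$. If a node $u$ occurs twice, delete the part in
between. If $u$ is now a non-collider, it was one at one of the two
occurrences, so $u\notin C$. If $u$ is now a collider but was not one at the
first occurrence, the deleted part follows arrows from $u$ until it meets a
collider, so $u\in\an(C)$. The shorter walk thus also qualifies. Hence no node
occurs twice.

(b) A walk within a node set $U$ that is open given $C\cap U$ is open given
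$C$. So if $C$ separates two nodes of $U$, then $C\cap U$ separates them in
the subgraph induced by $U$.

(c) Suppose that $C$ separates $i$ and $j$. Label $i$ and its parents on
$\pi$ \emph{left}, and the other nodes of $\pi$ \emph{right}. Among the nodes
of $\pi$ outside $C$, some left node $p$ is immediately followed by a right
node $q$. Take the part of $\pi$ from $p$ to $q$, and add $i\leftarrow p$ if
$p\ne i$ and $q\to j$ if $q\neq j$. This path is open, a contradiction. Hence
$i\sim j$. The first inner node cannot be a parent of $i$, so it is a parent
of $j$, and \eqref{eq:anc} gives $i\pts j$. Likewise $j\pts i$.
\end{proof}

\section{Basic concepts for Markov equivalence}

\paragraph{Markov equivalence and terminal nodes.}
Two ancestral graphs on the same nodes are \emph{Markov equivalent} if the
same sets separate the same pairs of nodes in both. Separation of two sets of
nodes is defined pair by pair, so it then agrees as well.

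Call a node $v$ \emph{terminal} if every node adjacent to $v$ points at $v$,
and every collider path that starts at $v$ ends at a node adjacent to $v$. The
second condition says that the Markov blanket of $v$, in the sense of
\citet{ric03}, contains only adjacent nodes. We write $H\setminus v$ for $H$
with $v$ deleted.

\begin{lemma}\label{lem:glue}
Let $H$ and $G$ be ancestral graphs with the same skeleton, and let $v$ be
terminal in both. If $H\setminus v$ and $G\setminus v$ are Markov equivalent,
then so are $H$ and $G$.
\end{lemma}

\begin{proof}
Say that two nodes are connected if an open walk, possibly of a single node,
joins them. Let $v\notin C$ and $i,j\notin C\cup\{v\}$, and let $P$ be the set
of nodes outside $C$ that are adjacent to $v$. It suffices to verify three
rules in each of the two graphs.
\begin{enumerate}
\item Given $C$, the nodes $i$ and $j$ are connected if and only if they are
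connected after $v$ is deleted.
\item Given $C$, the node $i$ is connected to $v$ if and only if it is
connected to a node of $P$.
\item Given $C\cup\{v\}$, the nodes $i$ and $j$ are connected if and only if,
given $C$, they are connected to each other or are both connected to $v$.
\end{enumerate}
Rules 1 and 3 hold because $v$ is a collider wherever it is an inner node. For
rule 2, consider an open walk from $i$ to $v$. Its last node outside $C$
before $v$ is joined to $v$ by a collider walk, and so lies in $P$.
Conversely, take a shortest open walk from $i$ to $P$, ending at $p$, and
append the edge from $p$ to $v$. If $p$ became a collider, the last node
outside $C$ before $p$ would lie in $P$ for the same reason, contrary to the
choice of the walk. So the extended walk is open.
\end{proof}

\paragraph{Minimal collider paths and cycles.}
A collider path with non-adjacent endpoints is \emph{minimal} if no proper
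subsequence is a collider path with the same endpoints \citep{zha05}. On a
minimal collider path,
\begin{equation}\label{eq:chord}
\text{every chord is an arrow out of an inner node.}
\end{equation}
Indeed, inner nodes meet no lines, and an arc or an arrow out of an endpoint
would be a shortcut.

As in \citet{sad11}, length counts nodes. A \emph{minimal collider cycle of
length $4$} is a collider path $x\pts a\arc b\stp y$ with $x\sim y$,
$x\not\sim b$, and $a\not\sim y$. The definition in \citet{sad11} does not
mention chords, although the cycles in the corollaries there are chordless.
Admitting cycles with chords would only weaken the sufficiency part of the
theorem, and it would make the necessity part false; see the example at the
end of Section 4.1. We call a minimal collider path or cycle of length $4$ an
\emph{obstruction}.

\section{Representational Markov equivalence and algorithms}

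\subsection{Representational Markov equivalence to directed acyclic graphs}

\paragraph{Generating a DAG from a given MAG.}
The algorithm below lists the nodes of the DAG from last to first.

\begin{alg}\label{alg:dag}
(Elimination in a MAG $H$ with $H[-]$ chordal)\\
Repeat the following steps in the remaining graph until no node is left.
\begin{enumerate}
\item If there is an arrowhead, let $M$ be the set of nodes $u$ such that
$B(u)\ne\{u\}$ and $B(u)$ is not a proper subset of any $B(w)$. Choose
$v\in M$ with no child in $M$. If there is no arrowhead, choose a simplicial
node $v$.
\item Record an arrow into $v$ from each node adjacent to $v$, and delete $v$.
\end{enumerate}
\end{alg}

The choice in step 1 is always possible, and the recorded arrows form a DAG
with the skeleton of $H$.

We use the absence of obstructions only through part (a) of the next lemma.
An \emph{apex} of a path is one of its nodes at which all its other nodes
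point. In a DAG, node sets with such a node are those recorded by the
characteristic imset of \citet{stu10}.

\begin{lemma}\label{lem:apex}
In a MAG with no obstruction,
\begin{enumerate}
\item[(a)] every collider path on four nodes has an apex;
\item[(b)] every minimal collider path has three nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x\pts a\arc b\stp y$, and suppose that neither $a$ nor $b$ is an
apex. Then neither $\langle x,a,y\rangle$ nor $\langle x,b,y\rangle$ is a
collider path. As there is no obstruction, $x\sim y$ and the resulting cycle
has a chord, say between $a$ and $y$. This chord is $a\to y$, so $y$ is an
apex by \eqref{eq:anc}.

(b) On a longer minimal collider path, choose an apex for every four
consecutive nodes. By \eqref{eq:chord}, the apex of the first four is one of
the left two, and the apex of the last four is one of the right two. Hence
there are consecutive nodes $a,b,c,d,e$ such that $\langle a,b,c,d\rangle$ has
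an apex $s\in\{a,b\}$ and $\langle b,c,d,e\rangle$ has an apex $t\in\{d,e\}$.
By \eqref{eq:chord}, $d\to s$ and $b\to t$. If $s=b$ then $d\to b\to t$, which
is impossible because $t$ equals $d$ or points at $d$. So $s=a$, and by
symmetry $t=e$. Now $b\to e$, $c\to a$, and $d\to a$. Lemma \ref{lem:std}(c)
gives $a\arc e$, contrary to \eqref{eq:chord}.
\end{proof}

\begin{lemma}\label{lem:term}
In a MAG with an arrowhead and no obstruction, the node $v$ chosen in step 1
is terminal.
\end{lemma}

\begin{proof}
We use the following observation twice. Suppose that $x\pts w\arc v$ and
$x\notin B(v)$. Then $B(w)\ne B(v)$, so, as $v\in M$, there is a node
$y\in B(v)\setminus B(w)$. Neither $v$ nor $w$ is an apex of the collider path
$x\pts w\arc v\stp y$. Thus
\begin{equation}\label{eq:key}
\text{for some $y\in B(v)\setminus B(w)$, the path
$\langle x,w,v,y\rangle$ has $x$ or $y$ as an apex.}
\end{equation}

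Suppose that $v$ has a child $x$, so that $x\notin B(v)$. Take $w\in M$ with
$B(x)\subseteq B(w)$. Then $w\neq v$ and $v\in B(w)$. Since $v$ has no child
in $M$, we have $w\arc v$, and hence $w\ne x$ and $x\pts w$. The node $y$ in
\eqref{eq:key} satisfies $y\sim x$ and $y\pts v\to x$. By \eqref{eq:anc},
$y\in B(x)\subseteq B(w)$, a contradiction. So $v$ has no child. It meets no
line either, as $B(v)\neq\{v\}$. Therefore every node adjacent to $v$ points
at $v$.

Suppose next that a collider path joins $v$ to a node $x\not\sim v$. By Lemma
\ref{lem:apex}(b), the set $W=\{w: x\pts w\arc v\}$ is not empty. Take
$w\in W$ with no child in $W$. Since $x\not\sim v$, the apex in \eqref{eq:key}
is $y$. Hence $y\in W$ and $w\pts y$. But $y\notin B(w)$, so $w\to y$, a
contradiction.
\end{proof}

\paragraph{Conditions for representational Markov equivalence to DAGs.}
We can now prove the theorem in both directions.

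\begin{theorem}[\citealp{sad11}]\label{thm:main}
For a maximal ancestral graph $H$ the following are equivalent.
\begin{enumerate}
\item[(i)] Some DAG is Markov equivalent to $H$.
\item[(ii)] $H[-]$ is chordal, and $H$ has no minimal collider path or cycle
of length $4$.
\end{enumerate}
\end{theorem}

\begin{proof}
($\Rightarrow$) Let $G$ be a DAG that is Markov equivalent to $H$. Both graphs
are maximal, so they have the same skeleton. They also have the same
unshielded colliders, since the inner node of an unshielded V-configuration is
a collider exactly when it lies outside a given set that separates the
endpoints.

A chordless cycle of $H[-]$ on four or more nodes is chordless in $H$, because
its nodes carry no arrowheads. It has no collider in $H$, but it has one in the
acyclic graph $G$. So there is no such cycle.

Let $x\pts a\arc b\stp y$ be an obstruction. If $x\not\sim b$ and
$a\not\sim y$, the edge between $a$ and $b$ needs two arrowheads in $G$, which
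is impossible. Otherwise the obstruction is a minimal collider path with a
chord, say $a\to y$. Then $x\not\sim b$, by \eqref{eq:chord} and Lemma
\ref{lem:std}(c). The unshielded V-configurations force $x\to a\leftarrow b$
and $a\to y$ in $G$, and acyclicity forces $b\to y$. A set $C$ that separates
$x$ and $y$ must contain $a$. But then $\langle x,a,b,y\rangle$ is open in $H$
if $b\in C$, and open in $G$ if $b\notin C$. This is a contradiction.

($\Leftarrow$) We show by induction on the number of nodes that the output $G$
of Algorithm \ref{alg:dag} is Markov equivalent to $H$. This is trivial for
one node. Let $v$ be the first node deleted. The graph $H\setminus v$ is a MAG
satisfying (ii), so it is Markov equivalent to $G\setminus v$. The node $v$ is
terminal in $G$. If $H$ has an arrowhead, Lemmas \ref{lem:term} and
\ref{lem:glue} finish the proof.

Otherwise $H$ is undirected and $v$ is simplicial. Turn the lines at $v$ into
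arrows into $v$, and call the result $H'$. In neither $H$ nor $H'$ does a
shortest open walk have $v$ as an inner node, since a passage $p,v,q$ can be
replaced by the line $p-q$, or by $p$ if $p=q$. Walks on which $v$ is not an
inner node have no colliders in either graph. So $H$ and $H'$ are Markov
equivalent. As $v$ is terminal in $H'$, Lemma \ref{lem:glue} applies to $H'$
and $G$.
\end{proof}

\paragraph{An example.}
Consider the MAG $H_0$ and the DAG $G_0$ with the following edges:
\begin{align*}
H_0:&\qquad x\to a\arc b,\qquad x\to y\arc b,\qquad a\to y;\\
G_0:&\qquad x\to a\leftarrow b,\qquad x\to y\leftarrow b,\qquad a\to y.
\end{align*}
Applied to $H_0$, Algorithm \ref{alg:dag} deletes $y$, then $a$, and returns
$G_0$. The equivalence can also be seen directly. In both graphs $x$ and $b$
are the only non-adjacent nodes, and the empty set is the only set that
separates them.

In $H_0$ the collider path $\langle x,a,b,y\rangle$ has adjacent endpoints,
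and neither $\langle x,a,y\rangle$ nor $\langle x,b,y\rangle$ is a collider
path. So cycles with one chord must not be counted as obstructions. The same
holds for cycles with two chords, since a complete MAG is Markov equivalent to
a complete DAG.

\subsection{Representational Markov equivalence to regression chain graphs}

A cycle is \emph{arc-direction-preserving} if it consists of arcs and arrows,
at least one of each, and all its arrows follow one direction around it. A
\emph{regression chain graph} (RCG) is an ancestral graph with no such cycle.
RCGs form a subclass of MAGs that contains the DAGs. Theorem 4 of
\citet{sad11} asserts that a MAG has a Markov equivalent RCG exactly when the
following holds.
\begin{enumerate}
\item[(R)] Every arc-direction-preserving cycle contains a V-configuration
$i\arc j\to k$ for which the graph has no unshielded collider
$\langle i,j,l\rangle$.
\end{enumerate}

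\paragraph{The condition is not necessary.}
The graph $H_0$ is Markov equivalent to a DAG, and hence to an RCG. It contains
the arc-direction-preserving cycle $b\arc a\to y\arc b$. The only
V-configuration of the required form on this cycle is $b\arc a\to y$, and
$\langle b,a,x\rangle$ is an unshielded collider. Thus (R) fails.

\paragraph{The condition is sufficient.}
The other half of the assertion is true and has a short proof. Here, and only
here, we use the theorem of \citet{zha05}: two MAGs are Markov equivalent
exactly when their skeletons and their minimal collider paths coincide.

\begin{prop}
A MAG $H$ that satisfies {\rm(R)} is Markov equivalent to an RCG.
\end{prop}

\begin{proof}
Write $i\rightsquigarrow j$ if $i\to j$, or if $i\arc j$ and there is an
unshielded collider $\langle i,j,l\rangle$. By (R) and acyclicity, no arrow
lies on a cycle of this relation. Order its strongly connected components so
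that all steps between components go forward, and turn each arc between
components into a forward arrow. The result $G$ is an RCG. No arrowhead has
been added, and none has been removed from the inner node of an unshielded
collider. So $G$ and $H$ have the same skeleton and unshielded colliders, and
therefore the same chordless collider paths.

Both graphs satisfy (R). It remains to show that under (R) a minimal collider
path $\langle p_0,\dots,p_n\rangle$ has no chord. A chord $p_j\to p_i$ with
$i<j$ has $j<n$ by \eqref{eq:chord}. It closes an arc-direction-preserving
cycle with $\langle p_i,\dots,p_j\rangle$, and (R) gives $p_{j-1}\sim p_{j+1}$.
So if there is any chord then, after reversing the path if necessary, there is
one of the form $p_j\to p_{j-2}$. Take the largest such $j$. Again
$p_{j-1}\sim p_{j+1}$, and by the choice of $j$ this chord is
$p_{j-1}\to p_{j+1}$. Lemma \ref{lem:std}(c) now gives $p_{j-2}\arc p_{j+1}$,
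contrary to \eqref{eq:chord}.
\end{proof}

\section{Summary}

\paragraph{Summary for DAGs.}
In a MAG with no minimal collider path or cycle of length $4$, every collider
path on four nodes has an apex. As long as an arrowhead remains, this makes a
last node with maximal $B(v)$ terminal. Once only lines remain, chordality
provides a simplicial node. Directing all edges against the order of deletion
gives a Markov equivalent DAG.

\paragraph{Summary for RCGs.}
Condition (R) guarantees a Markov equivalent RCG, but a graph on four nodes
shows that it is not necessary. We have not given a necessary and sufficient
condition to replace it.

\end{document}
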